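# How Much Can Adaptive Data Mixing Gain? Loss Plateaus Under Low Gradient Conflicts

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive data mixing methods such as PiKE choose each batch from the current state of the model, and are designed for tasks whose gradients rarely conflict. We ask how far any such rule can lower the loss plateau of constant-stepsize SGD below that of the best static mixture. We study $K$ quadratic tasks with a common minimizer and isotropic Gaussian gradient noise. Under PiKE's conflict condition, no rule improves the worst-task plateau by more than a universal constant, whatever the dimension, conditioning and number of tasks. For commuting Hessians the optimal constant at small stepsize is 3, and PiKE attains $3K/(K+2)$ on orthogonal tasks. At conflict level $\underline c$ and any alignment level below one, the largest gain is of order $\log(\underline c^2K)$ once $\underline c^2K\gtrsim\log^2K$. The main tool is a volume bound for intersections of ellipsoids with non-conflicting gradients, which is free of the usual logarithm in the number of ellipsoids.

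## 1 Introduction

Training on several data sources requires deciding how much of each source enters each batch. Li, Deng, Zhong, Razaviyayn and Mirrokni [1] observe that task gradients seldom conflict in language model pretraining. Their algorithm, PiKE, uses this observation to choose the mixture that optimizes a one-step descent bound. They motivate it with two noisy quadratic tasks on which adaptive weights beat static ones.

The size of this advantage is left open. A one-step guarantee does not determine where the loss settles, and the comparison with uniform mixing in [1] is between two upper bounds. The limit could also depend on the conflict level, since tasks with similar gradients give a scheduler less to choose from. We therefore ask:

*How far below the **best static mixture** can **any adaptive rule** hold the loss, and how does the answer depend on **gradient conflict**?*

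Our answers are listed below. Appendix A discusses related work, and Appendix B contains the proofs.

> **Key Results**
> 1. Under PiKE's conflict condition, the gain in worst-task loss is at most a universal constant (Theorem 3.2).
> 2. For commuting Hessians and small stepsizes, replacing a rule by its average mixture costs at most a factor 3 on every task. PiKE shows that 3 is optimal (Theorem 3.4).
> 3. The worst-task gain is always $O(\log K)$. This order is attained already at conflict $K^{-1/2+\varepsilon}$ (Theorems 3.2 and 3.5).
> 4. For the total loss, an additional balance condition suffices for a constant bound, and it cannot be dropped (Theorem 3.2 and Proposition 3.6).

**Problem Definition and Notations.** There are $K\ge2$ tasks
$$\mathcal L_k(\theta)=\tfrac12\theta^\top A_k\theta,\qquad \theta\in\mathbb R^d,\qquad 0\preceq A_k\preceq LI,\qquad \sum_kA_k\succ0 .$$
A sample from task $k$ returns $A_k\theta$ plus independent $\mathcal N(0,\sigma^2I/d)$ noise, with $\sigma>0$. This is the model of [1, Example 2.1] with equal noise levels and arbitrary Hessians. As in [1], batch proportions are relaxed to real weights $w$ in the simplex. Write $A(w)=\sum_kw_kA_k$. With batch size $b$, stepsize $0<\eta\le1/L$ and a fixed $\theta_0$, SGD reads
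$$\theta_{t+1}=(I-\eta A(w_t))\theta_t+\frac{\eta\sigma}{\sqrt{bd}}\,\xi_t,\qquad \xi_t\sim\mathcal N(0,I).$$

A *rule* $\mathbf w=(w_t)$ chooses $w_t$ before $\xi_t$ is drawn. It may use the matrices $A_k$, the whole history including $\theta_t$, and its own randomness. A *static mixture* is a constant rule $w_t\equiv q$. The *plateau* of task $k$ and the *gain* of the instance are
$$F_k(\mathbf w)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\mathcal L_k(\theta_t),\qquad \mathrm{Gain}=\frac{\inf_q\max_kF_k(q)}{\inf_{\mathbf w}\max_kF_k(\mathbf w)}.$$
The worst-task criterion corresponds to the large-tilt end of the Balanced-PiKE objective in [1].

Put $\nu=\eta\sigma^2/(4b)$ and $\|x\|_A^2=x^\top Ax$. The substitution $\theta_t=\sqrt{2\nu/d}\,x_t$ gives
$$x_{t+1}=(I-\eta A(w_t))x_t+\sqrt{2\eta}\,\xi_t,\qquad \mathcal L_k(\theta_t)=\frac\nu d\|x_t\|_{A_k}^2. \tag{1}$$
The letter $C$ denotes universal constants whose value may change between occurrences.

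## 2 Main Building Blocks

### Building Block #1: The Best Static Plateau Is Essentially the Same for All Tasks

If $A(q)\succ0$, the covariance in (1) converges to $A(q)^{-1}(I-\eta A(q)/2)^{-1}$. Define the *imbalance*
$$\kappa(q)=\frac1d\max_k\operatorname{Tr}\big(A_kA(q)^{-1}\big)\ge1 .$$
The covariance formula gives
$$\nu\le\sum_kq_kF_k(q)\le2\nu,\qquad \kappa(q)\nu\le\max_kF_k(q)\le2\kappa(q)\nu. \tag{2}$$
If $A(q)$ is singular, some plateau is infinite.

Let $p$ maximize $\log\det A(p)$ over the simplex, and set $S=A(p)$. As in the Kiefer–Wolfowitz theorem [2], first-order optimality gives
$$\operatorname{Tr}(A_kS^{-1})\le d\quad\text{for all }k. \tag{3}$$
Thus $\kappa(p)=1$, and the best static worst-task plateau lies in $[\nu,2\nu]$.

### Building Block #2: The Value of Feedback Is Limited by a Volume

Define
$$\mathcal B=\{x:\max_k\|x\|_{A_k}^2\le d\},\qquad \mathcal E_R=\{x:\|x\|_R^2\le d\}\quad(R\succ0).$$
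Then $\mathcal B\subseteq\mathcal E_S$. The static mixture $p$ spreads the error over a region comparable to $\mathcal E_S$. Feedback can shrink this region, but Lemma B.1 shows that the average entropy of $x_t$ stays above $\log\operatorname{vol}\mathcal B-d/2$. It therefore suffices to compare two volumes.

**Example 2.1.** Let $d=K$ and $A_k=e_ke_k^\top$, as in the motivating example of [1] when $K=2$. Then $\mathcal B$ is a cube and $\mathcal E_S$ is its circumscribed ball. Their volumes differ by a factor at most $C^d$.

### Building Block #3: Non-Conflicting Hessians Share Contractions

Two tasks never conflict exactly when $A_jA_k+A_kA_j\succeq0$. Such matrices need not commute: any family with spectra in $[1,5]$ qualifies. In general there is thus no common eigenbasis in which to look for a cube.

Our replacement for coordinate projections is a family of operators that are contractions for all the task norms at once (Lemma B.3). These operators suffice to recover the volume ratio of Example 2.1, up to the value of $C$.

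## 3 Main Results

### 3.1 Low Conflict: The Gain Is Bounded

We use the two interaction conditions of [1, Definitions 3.1 and 3.2].

**Definition 3.1.** Write $g_k=A_k\theta$. The tasks are *$\underline c$-conflicted* if, for all $\theta$ and $j\ne k$,
$$\langle g_j,g_k\rangle\ge-\underline c\,(\|g_j\|^2+\|g_k\|^2).$$
They are *$\bar c$-aligned* if, for all $\theta$ and $j\ne k$, $\langle g_j,g_k\rangle\le\bar c\,\|g_j\|\|g_k\|$.

Every instance satisfies these conditions with $\underline c=1/2$ and $\bar c=1$. Since the noise has full support, imposing them almost surely along the iterates is equivalent to imposing them everywhere.

**Theorem 3.2.** *Let the tasks be $\underline c$-conflicted with $0\le\underline c\le1/2$, and put*
$$\Gamma=\min\{(1+\underline cK)^6,\ \log(3K)\}.$$
*If they are also $\bar c$-aligned for some $\bar c<1$, one may instead put $\Gamma=\log(2+\underline c^2K)$. For every rule $\mathbf w$ and every mixture $q$ with $A(q)\succ0$,*
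$$\sum_kq_kF_k(\mathbf w)\ge\frac{\nu}{C\,\kappa(q)\,\Gamma}. \tag{4}$$
*In particular, $\mathrm{Gain}\le C\Gamma$.*

*Remark 1.* The guarantees in [1] assume $\underline c<1/(K-2+b/b_k)$ for all $k$, where $b_k$ is the number of samples from task $k$. Some $b_k$ is at most $b/K$, so this forces $\underline cK<1$. Throughout that regime the gain is at most a universal constant. Since $\nu\propto1/b$, a static mixture with a constant-factor larger batch matches the worst-task plateau of every rule.

*Remark 2.* Take $q$ uniform in (2) and (4). Then no rule improves the *total* plateau of uniform mixing by more than a factor $C\kappa(q)\Gamma$.

*Remark 3.* If the tasks have different noise levels $\sigma_k^2\in[\sigma^2,\rho\sigma^2]$, the bound on the gain holds with an extra factor $\rho e^{2(\rho-1)}$. See Appendix B.3.

The theorem rests on the following geometric statement.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2,*
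$$\omega:=\big(\det S\cdot\operatorname{vol}(\mathcal B)^2\big)^{1/d}\ge\frac1{C\Gamma}.$$

For $\underline c=0$, the intersection $\mathcal B$ thus fills a $C^{-d}$ fraction of the ellipsoid $\mathcal E_S$, however many tasks there are.

### 3.2 Commuting Tasks: The Optimal Constant Is Three

Commuting positive semidefinite matrices are $0$-conflicted. They allow both shared and task-specific features, with arbitrary spectra. For these tasks the comparison holds task by task.

**Theorem 3.4.**

*(a) Suppose the $A_k$ commute. For every rule $\mathbf w$ there is a limit point $q$ of $\frac1T\sum_{t=1}^T\mathbb Ew_t$ such that*
$$F_k(q)\le3\cdot\frac{2+\eta L}{2-\eta L}\,F_k(\mathbf w)\quad\text{for all }k.$$

*(b) In Example 2.1, every static mixture has $\frac1K\sum_kF_k(q)\ge\nu$. Conceptual PiKE, with real weights and exact gradient norms, satisfies*
$$\lim_{\eta\to0}\frac{F_k(\mathrm{PiKE})}{\nu}=\frac{K+2}{3K}\quad\text{for all }k.$$

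For two tasks PiKE gains a factor $3/2$. As $K\to\infty$ it is asymptotically optimal among all rules on this example, for both total and worst-task loss, although it looks only one step ahead.

### 3.3 When Adaptivity Gains More

**Theorem 3.5.** *Let $0<c\le1/2$, and suppose that $m=c^2K/\log K$ exceeds a sufficiently large universal constant. There are $K$ rank-one tasks that are $c$-conflicted and $c$-aligned and satisfy $\mathrm{Gain}\ge\frac18\log m$ for every $\eta\le1/L$.*

Together with Theorem 3.2, this determines the order of the largest gain in three regimes.

| Regime | Largest gain |
|---|---|
| $\underline c=O(1/K)$ | $\Theta(1)$ |
| $\underline c\ge K^{-1/2+\varepsilon}$ | $\Theta_\varepsilon(\log K)$ |
| $\underline c^2K\ge C\log^2K$, with some $\bar c<1$ | $\Theta(\log(\underline c^2K))$ |

Finally, the imbalance cannot be removed from Remark 2.

**Proposition 3.6.** *For every $M$ there are $0$-conflicted tasks, a stepsize and a rule $\mathbf w$ with finite plateaus such that $\sum_kF_k(q)\ge M\sum_kF_k(\mathbf w)$ for every static mixture $q$.*

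## 4 Conclusion

In the quadratic model, low gradient conflict limits what adaptive mixing can achieve at the loss plateau. The worst-task gain is bounded throughout PiKE's regime. For commuting tasks the limit is 3, and PiKE approaches it.

The results concern long-run losses under isotropic Gaussian noise, and do not cover early training or downstream accuracy. The constant in Theorem 3.2 is large and has not been optimized. Without an alignment assumption, our bounds do not match for $1/K\ll\underline c\le K^{-1/2+o(1)}$. We do not know whether the bound $O(\log(2+\underline c^2K))$ holds there too.

## References

[1] Z. Li, Y. Deng, P. Zhong, M. Razaviyayn, V. Mirrokni. PiKE: Adaptive data mixing for large-scale multi-task learning under low gradient conflicts. arXiv:2502.06244, 2025.

[2] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

[3] H. Wen, K. Luo, T. Yan, W. Chen, K. Lyu. Data schedules and learning rate schedules should be designed together. arXiv:2610.29348, 2026.

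[4] J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke, A. Virani. Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. arXiv:1612.07838, 2016.

[5] R. Gower, D. Molitor, J. Moorman, D. Needell. Adaptive sketch-and-project methods for solving linear systems. arXiv:1909.03604, 2019.

[6] K. J. Åström, B. Bernhardsson. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. *IEEE CDC*, 2002.

[7] M. Thelander Andrén, B. Bernhardsson, A. Cervin, K. Soltesz. On event-based sampling for LQG-optimal control. arXiv:1703.10489, 2017.

[8] E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mat. Sb.*, 1988.

[9] A. Nemirovski, C. Roos, T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.*, 1999.

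[10] N. Cohen, I. Lewkowicz. Convex invertible cones and the Lyapunov equation. *Linear Algebra Appl.*, 1997.

[11] M. S. Moslehian, H. Najafi. Around operator monotone functions. arXiv:1110.6594, 2011.

[12] A. Durmus, S. Majewski, B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *JMLR*, 2019. arXiv:1802.09188.

[13] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.

[15] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

## Appendix A: Related Work

**Data schedules and greedy selection.** Wen et al. [3] optimize deterministic two-source schedules for the final loss in a diagonal noisy quadratic model. Greedy selection for linear systems has been compared with random selection through contraction rates [4, 5]. We instead bound the long-run loss of all feedback rules, with any number of non-commuting tasks. We know of no earlier bound of this kind.

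**Event-based control.** Åström and Bernhardsson [6] showed that resetting a Brownian motion at a threshold gives one third of the variance of periodic resetting at the same rate. For multidimensional integrators the ratio is at most 3 [7]. Theorem 3.4 is an analogue for tasks that share a budget of linear restoring force.

**Intersections of ellipsoids.** Logarithmic losses are classical for volumes of intersections of slabs [8] and for quadratic maximization over intersections of ellipsoids [9]. The two logarithmic bounds in Theorem 3.3 follow those Gaussian arguments, and Theorem 3.5 uses random vectors in the same spirit. The new part is the bound $(1+\underline cK)^6$, which removes the logarithm at low conflict.

**Tools.** Closure under inversion of cones defined by Lyapunov inequalities is studied in [10]. Moslehian and Najafi [11] relate $AB+BA\succeq0$ to subadditivity of operator monotone functions. Lemma B.1 adapts the Wasserstein analysis of Langevin Monte Carlo in [12] to controlled drifts. The rotation of a Gaussian pair in Lemma B.4 is a device of Maurey and Pisier. Lemma B.5 is the dual Sudakov inequality of Pajor and Tomczak-Jaegermann, with Talagrand's proof; see [13] for both.

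## Appendix B: Derivations and Proofs

Write $h$ for differential entropy, $V(y)=\frac12\max_k\|y\|_{A_k}^2$, and $\gamma_R=\mathcal N(0,R^{-1})$.

### B.1 Entropy Under an Arbitrary Rule

**Lemma B.1.** *For every rule and every law $\mu$ with finite entropy and finite second moment,*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\Big(h(x_t)-\frac{1-\eta L}2\,\mathbb E\|x_t\|_{A(w_t)}^2\Big)\ge h(\mu)-\mathbb E_\mu V.$$

*Proof.* Let $W(X)$ be the squared 2-Wasserstein distance from the law of $X$ to $\mu$, and put $u_t=(I-\eta A(w_t))x_t$. For $0\preceq A\preceq LI$, the inequalities $2x^\top Ay\le\|x\|_A^2+\|y\|_A^2$ and $\|Ax\|^2\le L\|x\|_A^2$ give
$$\|(I-\eta A)x-y\|^2\le\|x-y\|^2+\eta\|y\|_A^2-\eta(1-\eta L)\|x\|_A^2 .$$
Extend the joint law of $(x_t,w_t)$ by a variable $y\sim\mu$ optimally coupled with $x_t$. Since $\|y\|^2_{A(w)}\le2V(y)$ for every $w$,
$$W(u_t)\le W(x_t)+2\eta\,\mathbb E_\mu V-\eta(1-\eta L)\,\mathbb E\|x_t\|^2_{A(w_t)}. \tag{5}$$

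By [12, Lemma 5], if $X$ has finite second moment and $X'=X+\sqrt{2\eta}\,\xi$ with $\xi$ an independent standard Gaussian, then $W(X')\le W(X)+2\eta(h(X')-h(\mu))$. Hence
$$W(x_t)\le W(u_{t-1})+2\eta\,(h(x_t)-h(\mu)).$$
Insert this in (5), sum over $t=1,\dots,T$, use $W(u_T)\ge0$, and divide by $2\eta T$. ∎

**Lemma B.2.** *For each small $\eta$, consider a rule that gives positive weight only to tasks with $\|x_t\|_{A_k}^2\ge(1-\eta L)\max_j\|x_t\|_{A_j}^2$. Let $\mu\propto e^{-V}$. For every $H\succeq0$,*
$$\lim_{\eta\to0}\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|x_t\|_H^2=\mathbb E_\mu\|y\|_H^2 .$$

*Proof.* Put $\beta=(1-\eta L)^2$ and $\mu_\beta=e^{-\beta V}/Z_\beta$. Homogeneity gives $Z_\beta=\beta^{-d/2}Z_1$. By Lemma B.1, the time average of $\beta\,\mathbb EV(x_t)-h(x_t)$ has upper limit at most $-\log Z_1$. So the time average of $\mathrm{KL}(x_t\|\mu_\beta)$ has upper limit at most $\frac d2\log(1/\beta)$, which tends to zero with $\eta$.

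The variational formula for relative entropy gives
$$\lambda\,\mathbb E\|x_t\|_H^2\le\mathrm{KL}(x_t\|\mu_\beta)+\log\mathbb E_{\mu_\beta}e^{\lambda\|y\|_H^2}.$$
The last term is finite for small $|\lambda|$, because $V$ dominates a positive definite quadratic. Average over $t$, let $T\to\infty$ and then $\eta\to0$. Finally divide by $\lambda$ and let $\lambda\to0$ from each side. ∎

### B.2 The Volume Bound

Call two matrices *non-conflicting* if $AB+BA\succeq0$.

**Lemma B.3.** *Let $\mathcal F$ be a family of pairwise non-conflicting positive definite matrices, and let $R,M\in\mathcal F$. Put*
$$G=R^{-1/2}(R^{1/2}MR^{1/2})^{1/2}R^{-1/2},\qquad Q=G(I+G)^{-1}.$$
*For every $z\in\mathbb R^d$ and every $B\in\mathcal F$,*
$$\|Qz\|_B^2+\|(I-Q)z\|_B^2\le\|z\|_B^2, \tag{6}$$
$$\|Qz\|_R=\|(I-Q)z\|_M\le\|z\|_M. \tag{7}$$

*Proof.* Fix $B$. The positive definite matrices that are non-conflicting with $B$ form a convex cone. This cone is closed under inversion, since
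$$X^{-1}B+BX^{-1}=X^{-1}(BX+XB)X^{-1}.$$
It therefore contains all iterates of
$$(X,Y)\mapsto\big(\tfrac12(X+Y),\ 2(X^{-1}+Y^{-1})^{-1}\big)$$
started at $(R^{-1},M)$. Both components converge to $G$: congruence by $R^{1/2}$ and diagonalization reduce this to the scalar arithmetic–harmonic iteration. Hence $GB+BG\succeq0$.

Write $z=(I+G)v$, so that $Qz=Gv$ and $(I-Q)z=v$. Then
$$\|z\|_B^2=\|Gv\|_B^2+\|v\|_B^2+v^\top(GB+BG)v,$$
which proves (6). Since $GRG=M$, we have $\|Gv\|_R=\|v\|_M$. The inequality in (7) follows from (6) with $B=M$. ∎

The next lemma is the central step. It shows that a Gaussian vector is close to a bounded dilate of the intersection.

**Lemma B.4.** *Let $B_1,\dots,B_m$ be positive definite and pairwise non-conflicting. Let $R$ lie in their convex hull, with $\operatorname{Tr}(B_kR^{-1})\le d$ for all $k$. Put $\mathcal D=\bigcap_k\mathcal E_{B_k}$. For every integer $n\ge1$,*
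$$\gamma_R\big(6n^{-1/2}\mathcal E_R+6n^2\mathcal D\big)\ge2/3 .$$

*Proof.* Let $\alpha=n^{-5}$. By the minimax theorem,
$$f(x):=\min_y\Big\{\|x-y\|_R^2+\alpha\max_k\|y\|_{B_k}^2\Big\}=\max_{M\in\alpha\operatorname{conv}\{B_k\}}\min_y\big\{\|x-y\|_R^2+\|y\|_M^2\big\}.$$
Choose a Borel maximizer $M(x)$. Nonzero nonnegative combinations of the $B_k$ are pairwise non-conflicting, so Lemma B.3 applies to this family. Let $Q(x)$ be the operator associated with $R$ and $M(x)$. Taking $y=(I-Q(x))x$ on the right and using (7), we get
$$f(x)\le2\|Q(x)x\|_R^2. \tag{8}$$

*Rotating a Gaussian pair.* Let $g,g'\sim\gamma_R$ be independent. For $i=1,\dots,n$, put $\phi_i=\pi i/n$ and
$$x_i=g\cos\phi_i+g'\sin\phi_i,\qquad z_i=-g\sin\phi_i+g'\cos\phi_i .$$
Write $M_i=M(x_i)$, $Q_i=Q(x_i)$ and $\delta_i=\|z_i\|_{M_i}$. The vectors $x_i$ and $z_i$ are independent with law $\gamma_R$, so
$$\mathbb E\delta_i^2=\mathbb E\operatorname{Tr}(M_iR^{-1})\le\alpha d. \tag{9}$$

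*Applying the operators in sequence.* Let $\Pi_0=I$ and $\Pi_i=(I-Q_i)\Pi_{i-1}$. Telescoping (6) gives $\sum_i\|Q_i\Pi_{i-1}v\|_R^2\le\|v\|_R^2$ for every $v$. Apply this to $g$ and $g'$ and use Cauchy–Schwarz:
$$\sum_i\|Q_i\Pi_{i-1}x_i\|_R^2\le\|g\|_R^2+\|g'\|_R^2. \tag{10}$$

*Bounding the overlaps.* Let $j<i$. By (6), every $Q_l$ and $I-Q_l$ is a contraction for each of the norms of $R$, $M_i$ and $M_j$. With (7), this yields
$$\|Q_iQ_j\Pi_{j-1}z_i\|_R\le\|Q_j\Pi_{j-1}z_i\|_{M_i}\le\delta_i,$$
$$\|Q_iQ_j\Pi_{j-1}z_j\|_R\le\|Q_j\Pi_{j-1}z_j\|_R\le\|\Pi_{j-1}z_j\|_{M_j}\le\delta_j .$$
Moreover,
$$x_i=\frac{z_j-\cos(\phi_i-\phi_j)\,z_i}{\sin(\phi_i-\phi_j)},\qquad \sin(\phi_i-\phi_j)\ge\frac2n .$$
Since $I-\Pi_{i-1}=\sum_{j<i}Q_j\Pi_{j-1}$, we obtain
$$\|Q_ix_i\|_R\le\|Q_i\Pi_{i-1}x_i\|_R+\frac n2\sum_{j<i}(\delta_i+\delta_j).$$
By (9) and Minkowski's inequality, the last term has second moment at most $n^4\alpha d=d/n$.

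*Conclusion.* Square, sum over $i$, and use (8) and (10):
$$n\,\mathbb Ef(g)\le4\cdot2d+4n\cdot\frac dn=12d .$$
Thus $f(g)\le36d/n$ with probability at least $2/3$. On this event the minimizer $y$ in the definition of $f(g)$ satisfies $\|g-y\|_R^2\le36d/n$ and $\max_k\|y\|_{B_k}^2\le36n^4d$. ∎

Let $N(X,U)$ be the least number of translates of $U$ that cover $X$.

**Lemma B.5.** *If $U$ is a symmetric convex body with $\gamma_R(U)\ge2/3$, then $\log N(\mathcal E_R,\lambda U)\le6d/\lambda^2$ for all $\lambda>0$.*

*Proof.* Take a maximal set $y_1,\dots,y_N\in\mathcal E_R$ for which the sets $2y_i/\lambda+U$ are disjoint. By maximality, the sets $y_i+\lambda U$ cover $\mathcal E_R$. Symmetry and Jensen's inequality give $\gamma_R(v+U)\ge e^{-\|v\|_R^2/2}\gamma_R(U)$. Hence $N\le\frac32e^u$ with $u=2d/\lambda^2$. If $N\ge2$, then $e^{2u}\ge16/9>3/2$. So $N\le e^{3u}$ in all cases. ∎

**Lemma B.6.** *In the setting of Lemma B.4, $\log N(\mathcal E_R,Cn^{5/2}\mathcal D)\le Cd/n$ for every integer $n\ge1$.*

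*Proof.* Lemmas B.4 and B.5, with $\lambda=\sqrt n/12$, give
$$\log N\big(\mathcal E_R,\ \tfrac12\mathcal E_R+\tfrac12n^{5/2}\mathcal D\big)\le864\,d/n .$$
Apply this repeatedly to the remaining multiple of $\mathcal E_R$, with $nj^2$ in place of $n$ at step $j$. After $\ell$ steps, $\mathcal E_R$ is covered by at most $\exp(864(d/n)\sum_jj^{-2})$ translates of
$$2^{-\ell}\mathcal E_R+n^{5/2}\Big(\sum_{j\le\ell}2^{-j}j^5\Big)\mathcal D.$$
Both series converge, and $2^{-\ell}\mathcal E_R\subseteq\mathcal D$ for large $\ell$. ∎

**Proof of Theorem 3.3.** Write $c=\underline c$. We prove the three bounds in turn.

*The bound $(1+cK)^6$.* Partition the tasks into $n\le1+8cK$ groups of size at most $\max\{1,\lfloor1/(4c)\rfloor\}$. If $c=0$, use one group. Fix a group $J$, and for $k\in J$ put
$$B_k=A_k+4c\sum_{l\in J}A_l+\epsilon I,\qquad \epsilon=d/\operatorname{Tr}(S^{-1}).$$

We claim that these matrices are pairwise non-conflicting. We may assume $|J|\ge2$, so that $c|J|\le1/4$. Fix $x$ and write $g_l=A_lx$, $g=\sum_{l\in J}g_l$ and $\Sigma=\sum_{l\in J}\|g_l\|^2$. Definition 3.1 gives $\langle g_j,g\rangle\ge\frac34\|g_j\|^2-c\Sigma$. Summing over $j\in J$ gives $\|g\|^2\ge\Sigma/2$. Hence, for $j\ne k$,
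$$\langle g_j+4cg,\ g_k+4cg\rangle\ge2c(\|g_j\|^2+\|g_k\|^2)-8c^2\Sigma+8c^2\Sigma\ge0 .$$
Adding $\epsilon I$ to non-conflicting positive semidefinite matrices keeps them non-conflicting. This proves the claim.

Let $R$ maximize the determinant on $\operatorname{conv}\{B_k:k\in J\}$, and put $\mathcal D_J=\bigcap_{k\in J}\mathcal E_{B_k}$. As in (3), $\operatorname{Tr}(B_kR^{-1})\le d$, so Lemma B.6 applies.

Since $4c|J|\le2$, inequality (3) gives $\operatorname{Tr}(RS^{-1})\le4d$. Thus $\gamma_S(\sqrt{12}\,\mathcal E_R)\ge2/3$, and Lemma B.5 yields $\log N(\mathcal E_S,\sqrt{12n}\,\mathcal E_R)\le6d/n$. Composing this cover with that of Lemma B.6, we get
$$\log N(\mathcal E_S,Cn^3\mathcal D_J)\le Cd/n .$$

Now intersect the covers of the $n$ groups. This covers $\mathcal E_S$ by at most $e^{Cd}$ cells. Each nonempty cell lies in a translate of $2Cn^3\bigcap_J\mathcal D_J$, centered at any of its points. Also $\bigcap_J\mathcal D_J\subseteq\mathcal B$, because $B_k\succeq A_k$. Therefore
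$$\operatorname{vol}\mathcal B\ge(Cn^3)^{-d}\operatorname{vol}\mathcal E_S .$$
The ball of radius $\sqrt d$ contains $[-1,1]^d$, so $\sqrt{\det S}\operatorname{vol}\mathcal E_S\ge2^d$. Hence $\omega\ge1/(Cn^6)$.

*The bound $\log(3K)$.* Bounding the Gaussian density by its maximum shows that
$$\gamma_S(t\mathcal B)\ge e^{-d}\quad\Longrightarrow\quad\omega\ge2\pi e^{-2}/t^2. \tag{11}$$
Let $g\sim\gamma_S$ and $r_k=\operatorname{rank}A_k$. We can write $\|g\|_{A_k}^2=\sum_{i\le r_k}\lambda_{ki}\zeta_{ki}^2$, where the $\zeta_{ki}$ are standard Gaussian linear functionals of $g$, $\lambda_{ki}>0$, and $\sum_i\lambda_{ki}\le d$ by (3). Jensen's inequality gives $\mathbb E\exp(\|g\|_{A_k}^2/(4d))\le\sqrt2$. For $t^2=4\log(3K)$, a union bound gives $\gamma_S(t\mathcal B)\ge1-\sqrt2/3>e^{-d}$. Apply (11).

*The bound $\log(2+c^2K)$ when $\bar c<1$.* Fix $j\ne k$. Two positive semidefinite matrices can be diagonalized by a common congruence, say $A_j=W^\top D_jW$ and $A_k=W^\top D_kW$ with $W$ invertible. If $D_j$ and $D_k$ both had a positive $i$-th entry, the gradients at $W^{-1}e_i$ would be nonzero and positively proportional. This contradicts $\bar c<1$.

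The two diagonals therefore have disjoint supports, and $(A_jx,A_kx)$ ranges over all of $\operatorname{ran}A_j\times\operatorname{ran}A_k$. The conflict condition now gives $\|P_jP_k\|\le2c$, where $P_k$ is the orthogonal projection onto $\operatorname{ran}A_k$. With $r=\sum_kr_k$,
$$\frac{r^2}d\le\operatorname{Tr}\Big[\Big(\sum_kP_k\Big)^2\Big]\le r(1+4c^2K),\qquad\text{so}\qquad 1\le\frac rd\le1+4c^2K .$$

Šidák's inequality [14] states that $\Pr(\max_i|\zeta_i|\le t)\ge\prod_i\Pr(|\zeta_i|\le t)$ for any centered Gaussian vector. Apply it to all $r$ variables $\zeta_{ki}$, with $t^2=2\log(2r/d)$. This gives $\gamma_S(t\mathcal B)\ge(1-d/(2r))^r\ge e^{-d}$, and (11) completes the proof. ∎

### B.3 Proof of Theorem 3.2

Take $\mu$ uniform on $\mathcal B$ in Lemma B.1. Since $V\le d/2$ on $\mathcal B$,
$$\liminf_T\frac1T\sum_{t=1}^Th(x_t)\ge\log\operatorname{vol}\mathcal B-\frac d2. \tag{12}$$
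Put $H=A(q)$. Gaussians maximize entropy under a second-moment constraint, so
$$\frac1d\,\mathbb E\|x_t\|_H^2\ge\frac{(\det H)^{1/d}}{2\pi e}\,e^{2h(x_t)/d}.$$
Average over $t$, and apply Jensen's inequality and (12):
$$\sum_kq_kF_k(\mathbf w)\ge\frac{\nu\,\omega}{2\pi e^2}\Big(\frac{\det H}{\det S}\Big)^{1/d}.$$
By the arithmetic–geometric mean inequality, $(\det S/\det H)^{1/d}\le\operatorname{Tr}(SH^{-1})/d\le\kappa(q)$. Theorem 3.3 now gives (4). Taking $q=p$ and using (2) bounds the gain. ∎

For Remark 3, the noise in (1) becomes $\sqrt{2\eta}\,\xi_t+\sqrt{2\eta(\rho_t-1)}\,\xi_t'$. Here $\rho_t=\sum_kw_{t,k}\sigma_k^2/\sigma^2\in[1,\rho]$, and $\xi_t'$ is a further independent standard Gaussian. Include the second term in $u_t$. This adds at most $2\eta(\rho-1)d$ to (5), and so lowers (12) by at most $(\rho-1)d$. The static plateaus grow by at most a factor $\rho$, which gives the stated bound.

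### B.4 Proof of Theorem 3.4

*(a)* Work in a common orthonormal eigenbasis. Choose a sequence of horizons along which $\frac1T\sum_t\mathbb Ew_t\to q$ and $\frac1T\sum_t\mathbb Ex_{t,i}^2\to m_i\in[0,\infty]$ for every coordinate $i$.

Fix $i$. Write $x=x_{t,i}$, $x'=x_{t+1,i}$, $u=A(w_t)_{ii}$ and $s=(1-\eta u)^2$. Conditionally on the history and $w_t$,
$$\mathbb Ex'^2=sx^2+2\eta,\qquad \mathbb Ex'^4=s^2x^4+12\eta(sx^2+\eta)\le s^2x^4+12\eta\,\mathbb Ex'^2 .$$
For $\lambda>0$, let $\varphi(x)=x^2-\lambda x^4$. Minimizing $-(1-s)x^2+\lambda(1-s^2)x^4$ over $x$ gives
$$\mathbb E\varphi(x')-\varphi(x)\ge2\eta-\frac{1-s}{4\lambda(1+s)}-12\lambda\eta\,\mathbb Ex'^2 .$$
With $v=\eta u\in[0,1]$ and $\chi=1+\eta L/2$, we have
$$\frac{1-s}{1+s}=\frac{v(2-v)}{2-2v+v^2}\le v(1+v/2)\le\chi\eta u.$$

Take full expectations and sum over $t$. Since $\varphi$ is bounded above, dividing by $\eta T$ and passing to the limit yields
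$$12\lambda m_i+\frac{\chi A(q)_{ii}}{4\lambda}\ge2\qquad\text{for all }\lambda>0 .$$
Optimizing $\lambda$ gives $m_i\ge1/(3\chi A(q)_{ii})$, with $m_i=\infty$ if $A(q)_{ii}=0$.

Under the static mixture $q$, coordinate $i$ has limiting second moment at most $1/(A(q)_{ii}(1-\eta L/2))$. This is at most $3\frac{2+\eta L}{2-\eta L}m_i$. Multiply by $\nu(A_k)_{ii}/d$ and sum over the coordinates with $(A_k)_{ii}>0$.

*(b)* Here $L=1$. A static mixture has $F_k(q)\ge\nu/(Kq_k)$, and $\sum_k1/q_k\ge K^2$. This proves the first claim.

With orthogonal gradients and equal variances, Conceptual PiKE minimizes $\sum_k(-\eta w_k+\eta^2w_k^2/2)\theta_k^2$ over the simplex [1, Section 3.1]. If $w_k>0$, optimality gives $(1-\eta w_k)\theta_k^2\ge(1-\eta w_j)\theta_j^2$ for all $j$. Hence $\theta_k^2\ge(1-\eta)\|\theta\|_\infty^2$, and Lemma B.2 applies with $\mu\propto\exp(-\|y\|_\infty^2/2)$.

Under $\mu$, the radius $r=\|y\|_\infty$ has density proportional to $r^{K-1}e^{-r^2/2}$, so $\mathbb Er^2=K$. Given $r$, one uniformly chosen coordinate equals $\pm r$, and the others are uniform on $[-r,r]$. Therefore
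$$\mathbb E_\mu y_k^2=K\Big(\frac1K+\frac{K-1}{3K}\Big)=\frac{K+2}3 .$$
Multiplying by $\nu/d=\nu/K$ completes the proof. ∎

### B.5 Proof of Theorem 3.5

Let $d=\lceil C_1c^{-2}\log K\rceil$, and draw $a_1,\dots,a_K$ independently from $\mathcal N(0,I_d)$. Put $A_k=a_ka_k^\top$.

We have $\Pr(\|a_k\|^2>2d)\le e^{-d/8}$, and the cosine between two of the vectors exceeds $c$ in absolute value with probability at most $2e^{-dc^2/2}$. For a large universal $C_1$, none of these events occurs with probability at least $3/4$. The tasks are then $c$-conflicted and $c$-aligned, and we may take $L=2d$.

Let $m'=K/d$ and $\tau^2=\log m'$. For large $m$ we have $m'\ge\sqrt m$. For a unit vector $x$ and any $v\perp x$, consider the sets
$$\{a:a^\top x\ge\tau,\ a^\top v\ge0\},\qquad\{a:0\le a^\top x\le\tau,\ a^\top v\ge0\}. \tag{13}$$
For large $m'$, each has Gaussian measure at least $\varepsilon=m'^{-2/3}$.

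Intersections of at most three halfspaces have VC dimension $O(d)$. The $\varepsilon$-net theorem [15] states that, for a class of VC dimension $D$, a sample of size $C(D/\varepsilon)\log(2/\varepsilon)$ meets every member of measure at least $\varepsilon$ with probability at least $3/4$. Our sample size $K=m'd$ suffices for large $m'$. Fix a sample that satisfies the norm and cosine bounds and meets all the sets (13).

Let $x$ be a unit vector, and write an arbitrary vector as $u=\varrho x+v$ with $v\perp x$. Choose $a_k$ in the first set of (13) if $\varrho\ge0$, and in the second otherwise. In both cases
$$\langle A_kx,u\rangle=\varrho(a_k^\top x)^2+(a_k^\top x)(a_k^\top v)\ge\varrho\tau^2=\langle\tau^2x,u\rangle .$$
By the separation theorem, $\tau^2x\in\operatorname{conv}\{A_kx\}$. So every $x\in\mathbb R^d$ admits a mixture $w(x)$ with $A(w(x))x=\tau^2x$. In particular, $\sum_kA_k\succ0$ and $\tau^2\le L$. Take the mixture of least Euclidean norm, which is a Borel function of $x$.

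Under the rule $w_t=w(x_t)$, equation (1) becomes $x_{t+1}=(1-\eta\tau^2)x_t+\sqrt{2\eta}\,\xi_t$. Its limiting covariance is at most $2\tau^{-2}I$. Hence $F_k(\mathbf w)\le4\nu/\tau^2\le8\nu/\log m$ for every $k$. Every static mixture has worst-task plateau at least $\nu$ by (2). ∎

### B.6 Proof of Proposition 3.6

Fix an integer $n\ge2$, and put $s=n^{-2}$, $D=n^3$ and $N=n^4$. The space consists of $N$ blocks, each with coordinates $(v,y)\in\mathbb R\times\mathbb R^D$. On one block define
$$P_a=\begin{pmatrix}s&\frac s2a^\top\\ \frac s2a&I\end{pmatrix},\qquad H=\begin{pmatrix}1/s&0\\0&I\end{pmatrix}.$$
The *shared* tasks are all direct sums $P_{a_1}\oplus\dots\oplus P_{a_N}$ with $a_i\in\{\pm D^{-1/2}\}^D$. They are positive definite. The *private* task $H_i$ equals $H$ on block $i$ and zero elsewhere. Each private task is listed $r$ times.

*No conflict.* We have $\|(P_a-P_0)x\|\le\frac12\|P_0x\|$. So each $P_ax$ is within $30^\circ$ of $P_0x$, and any two matrices $P_a$ are non-conflicting. The matrix $HP_a+P_aH$ has diagonal blocks $2$ and $2I$ and an off-diagonal block of norm at most $1$, so it is positive definite. Distinct private tasks act on different blocks. Thus $\underline c=0$.

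*Static mixtures.* We may assume $A(q)\succ0$. Let $q^{(i)}$ be the total weight of the copies of $H_i$. The limiting variance of $v$ in block $i$ is at least $1/A(q)_{vv}\ge1/(s+q^{(i)}/s)$. By convexity,
$$\lim_{t\to\infty}\sum_i\mathbb E\|x_t\|_{H_i}^2\ge\sum_i\frac1{s^2+q^{(i)}}\ge\frac N{s^2+1/N}=\frac{Nn^4}2. \tag{14}$$

*An adaptive rule.* Always select a shared task of largest loss. Lemma B.2, applied to the shared tasks, gives a law $\mu$ with independent blocks of density proportional to
$$\exp\Big(-\frac s2v^2-\frac12\|y\|^2-\frac s{2\sqrt D}|v|\,\|y\|_1\Big).$$
Given $v$, each $y_j$ is a standard Gaussian reweighted by a nonincreasing function of $|y_j|$. Hence $\mathbb E\|y\|^2\le D$.

The block density is log-concave, since it is proportional to $\exp(-\frac12\max_a\|\cdot\|_{P_a}^2)$. So the marginal density $\psi$ of $v$ is even and log-concave. At $v_0=2/(s\sqrt D)=2\sqrt n$, Jensen's inequality gives
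$$\frac{\psi(v_0)}{\psi(0)}\le\big(\mathbb Ee^{-|\xi|/D}\big)^D\le\mathbb Ee^{-|\xi|}=:e^{-c_0}<1,\qquad\xi\sim\mathcal N(0,1).$$
By log-concavity, $\psi(v)e^{c_0v/v_0}$ is nonincreasing on $[v_0,\infty)$. Thus $|v|$ is stochastically dominated by $v_0$ plus an exponential variable of mean $v_0/c_0$, and $\mathbb Ev^2\le Cn$. It follows that
$$\sum_i\mathbb E_\mu\|x\|_{H_i}^2\le N(Cn/s+D)\le CNn^3. \tag{15}$$

Fix $\eta$ so small that the time averages of the rule obey (15) with twice the constant. The rule does not depend on $r$, and the shared tasks have finite plateaus. For large $r$, the private tasks therefore account for at least half of its total plateau. Comparing (14) with (15) gives a ratio of at least $n/C$, and $n$ is arbitrary. ∎
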